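# How many classes does a correlation matrix need? The exact exponent for small error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlation matrix can be compressed by grouping time series into classes and storing one value per pair of classes. We ask how many classes are needed, in the worst case over all collections of series of length $T$, to keep every error below $\epsilon$. Known bounds leave a gap that is exponential in $T$. We close this gap for every fixed $\epsilon$ below a small absolute constant. The answer is $s^{-T+o(T)}$, where $s\in(0,1)$ solves $(1-s)^3(1+s)=1-\epsilon$. The upper bound holds for all $\epsilon\le0.95$, and the lower bound applies to classes of arbitrary shape. For every fixed $\epsilon\in(0,1)$, pivoting with a correlation threshold that guarantees error $\epsilon$ needs exponentially more classes than the worst-case optimum. The formula cannot hold for all error bounds: as $\epsilon\to1$, a different construction has a smaller exponent.

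## 1 Introduction

Large collections of time series have too many pairwise correlations to store. Scharwächter, Geier, Faber and Müller [14] proposed to partition the series into $K$ classes and to replace each block of the correlation matrix by one number, with a loss of at most $\epsilon$ in every entry. Their algorithm COREQ builds each class from a pivot and all remaining series whose correlation with it reaches a threshold. Triangular bounds on correlations then control the loss. Since the model has about $K^2/2$ block parameters, its value depends on how small $K$ can be.

We ask for the *smallest number of classes that suffices for every collection of series of length $T$*. Threshold classes look like the right answer, because they are cut from balls, and balls have the most volume for their width. However, the triangular bounds are attained only when a series deviates from its pivot in the plane spanned by that pivot and a second one. We show that a negligible surplus of pivots rules out this alignment everywhere at once. The harder task is to show that, for small $\epsilon$, no further exponential saving is possible.

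We make three contributions. First, we derive quadrilateral bounds for correlations and construct partitions that exploit them (Theorem 2). Second, we prove that these partitions have the optimal exponent for all $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is a small absolute constant that we do not compute (Theorem 3). This is our main result. Third, we show that the answer takes a different form near $\epsilon=1$ (Theorem 4). The results concern the existence of partitions, and we do not claim that our constructions are efficient.

## 2 Related work

Work on compressing inner products differs in whether the error is controlled for *every* pair of vectors or only *on average*.

Our question is of the first kind. Alon and Klartag [2] determine the size of inner product sketches up to constant factors. The closest work is by Pagh and Sivertsen [13], who encode each unit vector separately and deterministically. Their bounds give $\ln K=T\ln(1/\epsilon)\pm O(T)$ in our setting. Their upper bound uses nets, and their lower bound allows one of the two vectors to be known exactly. Sharpening these arguments by volume estimates still leaves a gap from $(1/\epsilon)^T$ to about $(2/\epsilon)^T$. In contrast, we determine the term linear in $T$ exactly for small $\epsilon$. This requires an analysis of how the errors of the two classes interact.

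For mean squared error, Ordentlich and Polyanskiy [12] find the exact rate for inner products of Gaussian vectors. Boedihardjo, Strohmer and Vershynin [3] and Jain, Sah and Sawhney [10] study partitions whose size does not depend on the dimension. Ingber, Courtade and Weissman [9] find exact rates for similarity queries with rare false positives. None of these results gives the exponent for a uniform error bound.

Methodologically, our construction is a form of expurgated random coding [8]. The lower bound uses Föllmer's drift [6, 11] and Talagrand's transport inequality [15]. The idea that the variation of this drift over time measures the slack in an entropy inequality appears in Eldan, Lehec and Shenfeld [4]. For large error bounds, we adapt the construction of small triangulations of projective space by Adiprasito, Avvakumov and Karasev [1].

## 3 Worst-case redundancy

### 3.1 Preliminaries

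Let $T\ge3$ and $n=T-1$. After centering and scaling, the non-constant series of length $T$ are exactly the points of the unit sphere $S\subset\mathbb R^n$. Their Pearson correlation is the inner product $x\cdot y$, and $|x|$ denotes the Euclidean norm. We use two standard facts:

- For fixed $a\in(0,1)$, a cap $\{x\in S:x\cdot u\ge a\}$ has normalized measure $(1-a^2)^{n/2+o(n)}$.
- The sphere has an $\eta$-net with at most $(1+2/\eta)^n$ points.

### 3.2 Problem statement

Following [14], an *estimate* for a finite collection $\mathcal X\subset S$ consists of a partition $P_1,\dots,P_K$ and numbers $c_{k,k'}=c_{k',k}\in[-1,1]$. Its *loss* is the maximum of $|c_{k,k'}-x\cdot y|$ over all $k,k'$ and all $x\in P_k$, $y\in P_{k'}$.

*Problem 1.* Determine the least number $K(T,\epsilon)$ such that every finite collection of series of length $T$ has an estimate with at most $K(T,\epsilon)$ classes and loss at most $\epsilon$.

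Our answer involves the polynomial
$$f(s)=1-(1-s)^3(1+s)=2s-2s^3+s^4,$$
which increases from $0$ to $1$ on $[0,1]$. We write $s_\epsilon$ for the solution of $f(s)=\epsilon$ in this interval. In expressions with $o(T)$, the error bound is fixed and $T\to\infty$.

## 4 The optimal number of classes

We first improve on the triangular bounds, then show that the improvement is best possible for small error bounds, and finally turn to large ones. The proofs of Theorems 2–4 are in the Supplementary Material below.

### 4.1 Approximations with quadrilateral bounds

Suppose that a series $x$ is close to its pivot $u$, and that the residual $x-\alpha u$ also has a bounded inner product with the other pivots. This additional information narrows the range of possible correlations.

**Theorem 1 (Quadrilateral bounds).** *Let $0\le b\le\alpha\le1$, and let $x,y,u,v\in S$ satisfy*
$$x\cdot u\ge\alpha,\qquad y\cdot v\ge\alpha,\qquad |(x-\alpha u)\cdot v|\le b,\qquad |(y-\alpha v)\cdot u|\le b.$$
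*Put $r=u\cdot v$ and $g(t)=\max(\alpha t-b,0)^2/t$, with $g(0)=0$. Then*
$$-1+g(1+r)\le x\cdot y\le1-g(1-r),$$
*and this interval has half-length at most $1-(\alpha-b)^2$.*

*Proof.* We have $(x-y)\cdot(u-v)\ge2(\alpha(1-r)-b)$. Since $|x-y|^2|u-v|^2=4(1-x\cdot y)(1-r)$, Cauchy–Schwarz gives the upper bound. Replacing $(y,v)$ by $(-y,-v)$ gives the lower bound. Finally, $g$ is convex, so $g(1+r)+g(1-r)\ge2g(1)=2(\alpha-b)^2$. ∎

Covering the sphere at threshold $\alpha=\sqrt{1-s^2}$ takes $s^{-n+o(n)}$ pivots, and the length of the residual then allows $b=s$. We show that $b=\alpha s+o(1)$ is possible with the same exponential number of pivots. The loss becomes $1-\alpha^2(1-s)^2+o(1)=f(s)+o(1)$.

**Theorem 2.** *For $0<\epsilon\le\frac14+\frac1{\sqrt2}\approx0.957$, it holds that $K(T,\epsilon)\le s_\epsilon^{-T+o(T)}$.*

### 4.2 A matching lower bound for small error bounds

One could try to exclude further alignments, to use elongated or disconnected classes, or to give up pivots altogether. For small $\epsilon$, none of this lowers the exponent.

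**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ there is $c_\epsilon>0$ such that $K(T,\epsilon)\ge c_\epsilon\,s_\epsilon^{-T}/T$ for all $T\ge3$. Consequently, for these $\epsilon$,*
$$\lim_{T\to\infty}K(T,\epsilon)^{1/T}=\frac1{s_\epsilon}=\frac2\epsilon-\frac\epsilon2+O(\epsilon^2).$$

To see where the quartic comes from, imagine that two classes are images of the sphere under contractions $\tau(z)=m+sz$ and $\tau'(z)=m'+sz$, with orthogonal centers of squared length $1-s^2$. The points $\tau\tau'z$ and $\tau'\tau z$ lie in the two classes and differ by $(1-s)(m-m')$. For typical $z$ their correlation is therefore about $f(s)$. Reflecting one class gives a second pair with correlation about $-f(s)$.

The proof replaces these contractions by random transport maps. This causes an error that grows with the *defect* of the classes, a measure of their distance from the ideal picture. We then choose the second class so that it leans in the direction of the first class's defect. For small $s$, this widens the range of correlations by more than the error.

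### 4.3 Large error bounds

Near $\epsilon=1$, it suffices that no block contains both a nearly equal pair and a nearly opposite pair. Two classes then only need information about a few common coordinates.

**Theorem 4.**

*(i) For $0.99\le\epsilon<1$, it holds that $\limsup_{T\to\infty}\frac1T\ln K(T,\epsilon)\le88\sqrt{1-\epsilon}$.*

*(ii) As $T\to\infty$, it holds that $\min_{\epsilon<1}K(T,\epsilon)=e^{\Theta(\sqrt T)}$.*

Since $\ln(1/s_\epsilon)\ge1-s_\epsilon\ge((1-\epsilon)/2)^{1/3}$, part (i) shows that the formula in Theorem 3 fails for $\epsilon$ close to $1$. Some restriction on $\epsilon$ is thus necessary. Part (ii) is a short deduction from the topological Figiel–Lindenstrauss–Milman inequality and its classical extremal examples [5, 7, 16].

## 5 Comparison with existing methods

We now compare Theorem 2 with COREQ at its best possible threshold.

**Proposition 5.** *Fix $\epsilon\in(0,1)$ and put $t_\epsilon=\sin(\frac12\arcsin\epsilon)$. Suppose that the threshold $\alpha\in(0,1]$ is such that the classes of COREQ admit loss at most $\epsilon$ for every input of length $T$ and every pivot order. Then COREQ creates at least $t_\epsilon^{-T+o(T)}$ classes on some input. This exceeds $K(T,\epsilon)$ by a factor exponential in $T$.*

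*Proof.* Write $\alpha=\cos\theta$, and place the first two pivots at angles $0$ and $\pi/2$ on a great circle. The first class contains the angles $\pm\theta$. If $\theta\ge\pi/4$, the second class contains $\pi-\theta$ and angles just above $\theta$, so the loss can be arbitrarily close to $1$. Hence $\theta<\pi/4$. The second class then contains $\pi/2\pm\theta$, which produces the correlations $\pm\sin2\theta$. It follows that $\sin\theta\le t_\epsilon$.

If the input is a $1/n$-net, the caps of radius $\theta+o(1)$ around the pivots cover $S$. This gives the stated number of classes.

For $0<s\le1/\sqrt2$ and $a=\sqrt{1-s^2}$, we have $2sa-f(s)=s^3\left(\frac{2a}{1+a}-s\right)>0$. Therefore $t_\epsilon<\min(s_\epsilon,1/\sqrt2)$. Theorem 2 and the monotonicity of $K(T,\epsilon)$ in $\epsilon$ finish the proof. ∎

The table lists the base $q$ in the resulting worst-case counts $q^{T+o(T)}$. The last column is an upper bound, as we do not claim that these values of $\epsilon$ lie below $\epsilon_0$.

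| $\epsilon$ | Threshold from [14, Theorem 2] | Best threshold | Theorem 2 |
|---|---|---|---|
| 0.1 | 21.180 | 19.975 | 19.951 |
| 0.5 | 4.236 | 3.864 | 3.754 |
| 0.9 | 2.353 | 1.883 | 1.657 |

For small $\epsilon$, we have $\ln(s_\epsilon/t_\epsilon)=\epsilon^2/8+O(\epsilon^3)$. By Theorem 3, this is exactly the amount by which the best threshold misses the optimal exponent.

## 6 Conclusion and future work

We have determined the exponential growth rate of the number of classes for all sufficiently small error bounds. Our proof gives only a very small $\epsilon_0$, and the largest error bound for which the quartic formula holds remains unknown. We also do not know whether the order $\sqrt{1-\epsilon}$ in Theorem 4(i) is optimal. Finally, it would be useful to attain the bound of Theorem 2 with an efficient assignment of series to classes.

# Supplementary Material

## A Proof of Theorem 2

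**Lemma 6.** *Fix $s\in(0,1/\sqrt2]$ and $\eta\in(0,1)$, and put $\alpha=\sqrt{1-s^2}$. For large $n$ there is a set $\mathcal U\subset S$ of at most $(e^\eta/s)^n$ pivots with the following property. Every $x\in S$ has a pivot $u\in\mathcal U$ such that*
$$x\cdot u\ge\alpha-\eta,\qquad |(x-\alpha u)\cdot v|\le\alpha s+\eta\quad\text{for all }v\in\mathcal U.$$

*Proof.* It suffices to achieve this with $\eta/2$ in both inequalities for all $x$ in an $\eta/2$-net of size at most $(5/\eta)^n$.

By the cap estimate, we can choose $\beta\in(0,\eta/2)$ such that, for large $n$, a uniform $v\in S$ satisfies
$$\Pr(|v_1|>\alpha+\eta/2)\le(se^{-3\beta})^n.\tag{1}$$
Put $J=\lceil8/\eta^2\rceil$, fix an integer $k>\beta^{-1}\ln(5/\eta)$, and put $L=kJ$. Let $\mathcal U$ consist of $L$ lists, each of $M=\lceil(e^\beta/s)^n\rceil$ independent uniform points. This has the required size for large $n$.

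*Candidates.* Fix $x$ in the net and write $z(u)=u-(u\cdot x)x$. For $l=1,\dots,L$, let the *candidate* $u_l$ be the first point of list $l$ such that
$$\alpha\le u_l\cdot x\le\alpha+\beta,\qquad |z(u_l)\cdot z(u_j)|\le1/L\quad\text{for all }j<l.$$
The first condition defines a set of measure $s^{n+o(n)}$. The second removes an $o(1)$ fraction of it, because the direction of $z(u)$ is uniform in $x^\perp$. All candidates therefore exist, except with probability at most $L\exp(-e^{\beta n-o(n)})$.

*Spoiled candidates.* Say that $v\in S$ *spoils* a candidate $u$ if $|(x-\alpha u)\cdot v|>\alpha s+\eta/2$. We have
$$x-\alpha u=(1-\alpha\,u\cdot x)\,x-\alpha z(u),\qquad 0\le1-\alpha\,u\cdot x\le s^2\le\alpha s.$$
Spoiling thus requires $|z(u)\cdot v|>\eta/2$. The Gram matrix of the vectors $z(u_l)$ has operator norm at most $2$, so one point spoils at most $J$ candidates.

No candidate spoils another, since $|z(u_l)\cdot u_j|\le1/L\le\eta/2$ for $j\ne l$. None spoils itself, since $(x-\alpha u_l)\cdot u_l\in[0,\beta]$. If all candidates are spoiled, then at least $k$ of the other points of $\mathcal U$ each spoil some candidate.

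*Probability of failure.* Condition on the positions and values of the candidates. The other points are then independent, with densities at most $2$. Since $|x-\alpha u_l|\le s$, inequality (1) bounds the expected number of spoiling points by
$$2L^2M(se^{-3\beta})^n\le e^{-\beta n}.$$
By independence, there are at least $k$ of them with probability at most $e^{-\beta kn}$. A union bound over the net completes the proof. ∎

Now let $\epsilon\le f(1/\sqrt2)=\frac14+\frac1{\sqrt2}$ and $0<s<s_\epsilon$. Assign every series to a pivot given by Lemma 6. For small $\eta$, Theorem 1 applies with threshold $\alpha-\eta$ and $b=\alpha s+2\eta$. The midpoints of its intervals give an estimate with loss at most
$$1-(\alpha(1-s)-3\eta)^2.$$
This is below $\epsilon$ for small $\eta$, because $f(s)<\epsilon$. Letting $\eta\to0$ and then $s\to s_\epsilon$ proves Theorem 2. ∎

## B Proof of Theorem 3

We prove a non-asymptotic statement.

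**Proposition 7.** *There is an absolute constant $s_0>0$ such that, for $0<s\le s_0$, the inequality $K(T,\epsilon)\le s^{-n}/(eT)$ implies $\epsilon\ge f(s)-3/n$.*

To deduce Theorem 3, put $\epsilon_0=f(s_0)/2$. For large $n$, choose $s$ with $f(s)=\epsilon+4/n$. Then $s=s_\epsilon+O(1/n)$, and Proposition 7 gives $K(T,\epsilon)>s^{-n}/(eT)\ge c_\epsilon s_\epsilon^{-T}/T$. Decreasing $c_\epsilon$ covers the remaining $n$.

Throughout the proof, $0<\kappa\le1/6$ and $0<s\le\kappa^2$. Constants in $O(\cdot)$ are absolute, and in particular independent of $n$, $s$ and $\kappa$. We fix $\kappa$ at the end and set $s_0=\kappa^2$.

### B.1 Entropy and drifts

For random vectors in $\mathbb R^n$, write $\langle X,Y\rangle=\frac1n\mathbb E[X\cdot Y]$ and $\|X\|^2=\langle X,X\rangle$. Let $\gamma$ be the standard Gaussian law and $h$ the differential entropy. For a discrete variable $L$, put
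$$D(X\mid L)=\tfrac2n\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid L)\,\|\,\gamma\big)=\|X\|^2-1-\tfrac2n\big(h(X\mid L)-h(\gamma)\big).$$
We write $D(X)$ when there is no conditioning. Thus $D(X\mid L)=D(X)+\frac2nI(X;L)$.

A *drift* is a progressively measurable process $u$ in a filtration for which $W$ is a standard Brownian motion on $[0,1]$. We write $U=\int_0^1u_t\,dt$ and $\mathcal E(u)=\int_0^1\|u_t\|^2dt$, so that $\|U\|^2\le\mathcal E(u)$. We use three known facts.

- **(F1)** Every drift satisfies $D(W_1+U)\le\mathcal E(u)$ [6, 11].
- **(F2)** If $D(X)<\infty$, then on an extended probability space $X=W_1+U$ with $\mathcal E(u)=D(X)$, where $(u_t)_{t<1}$ is a martingale with $u_0=\mathbb EX$ [6, 11]. Explicitly, let $Z_t$ be $tX$ plus an independent Brownian bridge, and take $u_t=(\mathbb E[X\mid Z_r,\,r\le t]-Z_t)/(1-t)$.
- **(F3)** A vector $X$ can be coupled with a standard Gaussian $Z$ so that $\|X-Z\|^2\le D(X)$ [15].

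We also apply these facts conditionally on a discrete variable. That variable is then known at time $0$, and $W$ or $Z$ is independent of it.

Call a discrete variable *short* if its entropy is at most $n\ln(1/s)$. A *center* is a square-integrable random vector that is a function of a short variable. For a center $m$, define
$$\Xi_m(X)=\|X-m\|^2-s^2\|X\|^2 .$$
If $m$ is a function of the short variable $A$, then
$$h\big((X-m)/s\mid A,L\big)=h(X\mid A,L)+n\ln(1/s)\ge h(X\mid L).$$
Hence, whatever the joint law,
$$0\le D\big((X-m)/s\mid A,L\big)\le\Xi_m(X)/s^2+D(X\mid L).\tag{2}$$
Together with (F1), this gives
$$\Xi_m(W_1+U)\ge-s^2\mathcal E(u)\tag{3}$$
for every drift and every center. The center may depend on the whole path. Expanding the squares gives
$$\Xi_m(X+U)=\Xi_m(X)-2\langle m-(1-s^2)X,U\rangle+(1-s^2)\|U\|^2.\tag{4}$$
In particular, $\Xi_m(W_1)+\Xi_m(W_1+2U)=2\Xi_m(W_1+U)+2(1-s^2)\|U\|^2$. Applying (3) to $2u$ yields
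$$\Xi_m(W_1)\le2\,\Xi_m(W_1+U)+4\,\mathcal E(u).\tag{5}$$

### B.2 Sources and their defects

Suppose, for a contradiction, that $K(T,\epsilon)\le s^{-n}/(eT)$ and $\epsilon<f(s)-3/n$. Take an optimal estimate for a $1/n$-net and extend it to $S$ by nearest neighbors. This gives a Borel partition of $S$ with loss at most $\epsilon'=\epsilon+2/n$, where
$$\epsilon'+1/n<f(s)\le2s.\tag{6}$$

A *source* is a random vector $X$ with $\|X\|=1$ and $D(X)<\infty$. Its *label* $A$ consists of the class of $X/|X|$ and the integer $\lfloor\sqrt n\,|X|\rfloor$. This integer has mean at most $n$, so its entropy is at most $\ln(e(n+1))=\ln(eT)$. Thus $A$ is short. Put $m_A=\mathbb E[X\mid A]$, and define the *defect* of the source as
$$\delta(X)=\Xi_{m_A}(X)/s^2+D(X).$$
It is nonnegative by (2).

Two distinct points $x,x'$ of the same class satisfy $|x-x'|\le2\epsilon'$, as one sees by correlating both with $(x-x')/|x-x'|$. If $X,X'$ are independent copies given $A$, then
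$$\|X-m_A\|^2=\tfrac12\|X-X'\|^2\le\tfrac12(2\epsilon'+1/n)^2\le8s^2.$$
Therefore
$$\delta(X)\le7+D(X).\tag{7}$$

Apply (F2) to $(X-m_A)/s$, conditionally on $A$. By (2), we obtain
$$X=m_A+s(W_1+V),\qquad \|V\|^2\le\mathcal E(v)\le\delta(X),\tag{8}$$
where $W$ is independent of $A$, the drift $v$ is a martingale with $v_0=0$, and $V=\int_0^1v_t\,dt$. Since $\|W_1+V\|^2=1+\delta(X)-D(X)$,
$$2\langle W_1,V\rangle=\delta(X)-D(X)-\|V\|^2.\tag{9}$$
Define the *averaged displacement* $F_A(w)=\mathbb E[V\mid A,\,W_1=w]$. The next lemma shows that it cannot be strongly anticorrelated with a center that approximates its Gaussian argument almost optimally.

**Lemma 8.** *Let $X$ be a source with label $A$ and defect $\delta$. Let $G$ be a standard Gaussian independent of $A$, and let $m$ be any center with $\Xi_m(G)\le\xi$. Then, for $0<a\le1/2$,*
$$\langle m,F_A(G)\rangle\ge-\tfrac12D(X)-2\sqrt{a\xi\delta}-\xi/a.$$

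*Proof.* Draw a copy of the representation (8) with label $A$ and endpoint $W_1=G$, conditionally independent of $m$ given $(A,G)$. Put
$$\Phi=\mathbb E[m-(1-s^2)G\mid A,G],\qquad \Phi_t=\mathbb E[\Phi\mid A,W_t].$$
By the Markov property, $\Phi_t$ is also the conditional expectation of $\Phi$ given the filtration at time $t$.

By (3) and (4), every drift $u$ of finite energy satisfies $2\langle\Phi,U\rangle\le\xi+\mathcal E(u)$. For $u_t=\Phi_t$ we have $\langle\Phi,U\rangle=\mathcal E(u)$. Hence
$$\int_0^1\|\Phi_t\|^2dt\le\xi.$$
The Hermite expansion of $\Phi$ in $G$ shows that $\|\Phi_t-\Phi_0\|^2=\sum_{k\ge1}b_kt^k$ with all $b_k\ge0$. This function is convex, vanishes at $0$ and has integral at most $\xi$. Its value at $1/2$ is therefore at most $\xi$, and its values on $[0,a]$ are at most $2a\xi$.

Put $d=\delta-\|V\|^2\ge0$. Since $v$ is a martingale, $\|v_t\|$ is nondecreasing, so $\|v_a\|^2\le2\delta$. Orthogonality of increments also gives
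$$d\ge\mathcal E(v)-\|V\|^2=\iint_{r<t}\|v_t-v_r\|^2\,dr\,dt\ge a\int_a^1\|v_t-v_a\|^2dt.$$
Splitting the drift at time $a$ and using $\mathbb E[v_t\mid A]=0$, we get
$$\begin{aligned}
\langle\Phi,V\rangle&=\int_0^1\langle\Phi_{t\wedge a}-\Phi_0,\,v_{t\wedge a}\rangle\,dt+\int_a^1\langle\Phi_t,\,v_t-v_a\rangle\,dt\\
&\ge-2\sqrt{a\xi\delta}-\sqrt{\xi d/a}.
\end{aligned}$$
Finally, (9) gives
$$\langle m,F_A(G)\rangle=\tfrac12(1-s^2)\big(d-D(X)\big)+\langle\Phi,V\rangle.$$
The claim follows from $\sqrt{\xi d/a}\le d/4+\xi/a$ and $1-s^2\ge1/2$. ∎

### B.3 Choosing two classes

Call a source *admissible* if $D(X)\le\kappa^2\delta(X)$. The standard Gaussian is admissible, and by (7) all admissible sources have defect at most $8$. Fix an admissible source $X$ whose defect $\delta$ is at least half the supremum over admissible sources. Then
$$\text{every source }Y\text{ with }D(Y)\le\kappa^2\delta\text{ has }\delta(Y)\le2\delta.\tag{10}$$
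Indeed, a larger defect would make $Y$ admissible and would exceed the supremum.

Represent $X$ as in (8), with label $A$, and write $H=W_1$. The second source leans toward $V$:
$$H'=H+\kappa V,\qquad \lambda=\|H'\|,\qquad Y=H'/\lambda.$$
We have $|\lambda-1|\le\kappa\sqrt\delta\le1/2$. By (F1), $D(H'\mid A)\le\kappa^2\delta$, and so
$$D(Y)=D(H')+1-\lambda^2+\ln\lambda^2\le\kappa^2\delta.$$
Hence $\delta(Y)\le2\delta$ by (10). Let $B$, $m_B$ and $F_B$ be the label, conditional mean and averaged displacement of the source $Y$. The center $m'=\lambda m_B=\mathbb E[H'\mid B]$ satisfies
$$\Xi_{m'}(H')=\lambda^2\,\Xi_{m_B}(Y)\le5s^2\delta.\tag{11}$$

*The gain from leaning.* Apply (3) to $H'-sV=H+(\kappa-s)V$, and expand around $H'$ using (4). With (11), this gives
$$\langle m'-(1-s^2)H',V\rangle\ge-O(s\delta).$$
By (8) and (9),
$$\langle H',V\rangle=\tfrac12\big(\delta-D(X)\big)-\big(\tfrac12-\kappa\big)\|V\|^2\ge\kappa\delta-\tfrac12\kappa^2\delta.$$
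Combining these bounds and dividing by $\lambda\in[\frac12,\frac32]$ yields
$$\langle m_B,V\rangle\ge\tfrac23\kappa\delta-O(\kappa^2\delta).\tag{12}$$

*A Gaussian near $m_B$.* By (5) and (11), $\Xi_{m'}(H)=O(\kappa^2\delta)$. We have $H-m_B=(H-m')+(\lambda-1)m_B$ and $\langle H-m',m_B\rangle=-\kappa\langle V,m_B\rangle$. Since $\|m_B\|\le1$, it follows that
$$\Xi_{m_B}(H)\le\Xi_{m'}(H)+3\kappa^2\delta=O(\kappa^2\delta).$$

*A Gaussian near $m_A$.* Draw $X'$ from the law of $X$ given $A$, conditionally independent of $B$. Data processing gives $I(X';B)\le I(A;B)\le I(A;H')$. Therefore
$$D(X'\mid B)\le D(X)+D(H'\mid A)\le2\kappa^2\delta.$$
Apply (F2) to $X'$ conditionally on $B$, and let $G$ be the endpoint of the resulting Brownian motion. Since $\Xi_{m_A}(X')\le s^2\delta$, inequality (5) gives $\Xi_{m_A}(G)=O(\kappa^2\delta)$.

We now have a standard Gaussian $H$ independent of $A$ and a standard Gaussian $G$ independent of $B$. For some $\xi=O(\kappa^2\delta)$, they satisfy
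$$0\le\Xi_{m_B}(H)\le\xi,\qquad 0\le\Xi_{m_A}(G)\le\xi,\tag{13}$$
where nonnegativity follows from (2). Both $\|m_A\|^2$ and $\|m_B\|^2$ are at least $1-s^2-2s^2\delta$. Expanding the squares in (13) thus gives
$$\langle m_B,H\rangle,\ \langle m_A,G\rangle\ \ge\ 1-s^2-O(\kappa^2\delta).\tag{14}$$

### B.4 Four points in the two classes

By (2) and (13), both $(H-m_B)/s$ and $(G-m_A)/s$ have $D(\,\cdot\mid A,B)\le\xi/s^2$. Conditionally on $(A,B)$, use (F3) to couple the first with a standard Gaussian $Z$, and two copies of the second with $Z$ and $-Z$. Gluing these couplings gives vectors $G^+,G^-$ such that each $(A,B,G^\pm)$ has the law of $(A,B,G)$, and
$$\|(G^\pm-m_A)\mp(H-m_B)\|\le2\sqrt\xi.\tag{15}$$
Define
$$P^+=V,\qquad P^-=-F_A(-H),\qquad Q^\pm=\pm F_B(\pm G^\pm),$$
$$X^\pm=m_A\pm s(H+P^\pm),\qquad Y^\pm=m_B\pm s(G^\pm+Q^\pm).$$
We bound $\Omega=\langle X^+,Y^+\rangle-\langle X^-,Y^-\rangle$ from both sides.

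*Upper bound.* We have $X^+=X$. Each of $X^-,Y^+,Y^-$ is the conditional mean of its source, given the label and a value of the Brownian endpoint. In each case that value is a standard Gaussian independent of the label. Replace these three vectors by conditionally independent draws from the corresponding conditional laws. This leaves $\Omega$ unchanged.

After the replacement, $X^\pm$ have label $A$, $Y^\pm$ have label $B$, and all four have $\|\cdot\|=1$. If $c$ denotes the stored value for the two classes, then
$$\big|X^\pm\cdot Y^\pm-c\,|X^\pm||Y^\pm|\big|\le\epsilon'\,|X^\pm||Y^\pm|.$$
Vectors with the same label have lengths within $1/\sqrt n$ of each other, and $|c|\le1$. Taking expectations and using (6) gives
$$\Omega\le2\epsilon'+2/n<2f(s).\tag{16}$$

*Lower bound.* Return to the original four vectors, and put
$$\Sigma=\langle m_B,P^++P^-\rangle+\langle m_A,Q^++Q^-\rangle,\qquad C^\pm=\langle H+P^\pm,\,G^\pm+Q^\pm\rangle.$$
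Then
$$\Omega=2s\langle m_B,H\rangle+2s\langle m_A,G\rangle+s\Sigma+s^2(C^+-C^-).\tag{17}$$

The term of $\Sigma$ containing $P^+$ is bounded by (12). For the other three terms, apply Lemma 8 with $a=\kappa^{2/3}$. We apply it to the source $X$ with Gaussian $-H$ and center $-m_B$, and to the source $Y$ with Gaussians $\pm G^\pm$ and centers $\pm m_A$. Each of the three terms is at least $-O(\kappa^{4/3}\delta)$, so
$$\Sigma\ge\tfrac23\kappa\delta-O(\kappa^{4/3}\delta).\tag{18}$$

It remains to bound $C^+-C^-$. Independence gives $\langle H,m_A\rangle=\langle G^\pm,m_B\rangle=0$, and hence
$$\langle H,G^\pm\rangle=\langle H-m_B,\,G^\pm-m_A\rangle-\langle m_A,m_B\rangle.$$
By (13), both $H-m_B$ and $G^\pm-m_A$ have squared norm at least $s^2$. Polarization and (15) give $\pm\langle H-m_B,G^\pm-m_A\rangle\ge s^2-2\xi$. Thus
$$\langle H,G^+\rangle-\langle H,G^-\rangle\ge2s^2-4\xi.$$

The vectors $P^\pm$ have mean zero given $A$, and the vectors $Q^\pm$ have mean zero given $B$. All four have squared norm at most $2\delta$. By (9), $\langle H,P^\pm\rangle$ and $\langle G^\pm,Q^\pm\rangle$ are $O(\delta)$. Using (15) again, we obtain
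$$\begin{aligned}
\langle P^\pm,G^\pm\rangle&=\langle P^\pm,G^\pm-m_A\rangle=\pm\langle P^\pm,H-m_B\rangle+O(\delta)=\mp\langle m_B,P^\pm\rangle+O(\delta),\\
\langle H,Q^\pm\rangle&=\langle H-m_B,Q^\pm\rangle=\pm\langle G^\pm-m_A,Q^\pm\rangle+O(\delta)=\mp\langle m_A,Q^\pm\rangle+O(\delta).
\end{aligned}$$
Also $\langle P^\pm,Q^\pm\rangle=O(\delta)$. Adding these estimates gives
$$C^+-C^-\ge2s^2-\Sigma-O(\delta).\tag{19}$$

Insert (14) and (19) into (17), and recall that $s\le\kappa^2$. This yields
$$\Omega\ge4s(1-s^2)+2s^4+s\big[(1-s)\Sigma-O(\kappa^2\delta)\big].$$
By (18), the bracket is nonnegative once $\kappa$ is a sufficiently small absolute constant. Then $\Omega\ge2f(s)$, which contradicts (16). This proves Proposition 7 and Theorem 3. ∎

## C Proof of Theorem 4

**(i)** We use the rule from [1] of selecting one whole group and one representative from every other group, applied here to blocks of coordinates.

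Put $k=\lfloor1/(10\sqrt{1-\epsilon})\rfloor$ and $d=\lceil n/k^2\rceil$. Pad each $x\in S$ with zeros and arrange it as a $k\times k$ array of blocks $x_{ij}\in\mathbb R^d$. Select a whole row that contains a block of largest norm, and select a block of largest norm in each row. The class of $x$ records these choices. For every selected block, it also records a point of a fixed $1/4$-net that is nearest to the direction of the block, chosen arbitrarily if the block is zero. There are at most $k^{k+1}9^{2kd}$ classes.

Fix two classes. Let $i$ be the whole row selected by the first, and let $(i,j)$ be the largest block selected by the second in that row. Both classes record a net point for this block, say $p$ and $q$.

Put $\eta=1/(5k)$. Suppose that $|x\mp y|\le\eta$ for some $x$ in the first class and some $y$ in the second. Row $i$ of $x$ contains a block of norm at least $1/k$, so $|y_{ij}|\ge4\eta$. The directions of $x_{ij}$ and $\pm y_{ij}$ therefore differ by at most $2\eta/|y_{ij}|\le1/2$, and $|p\mp q|\le1$.

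This cannot happen for both signs, since $|p-q|^2+|p+q|^2=4$. The correlations between the two classes thus lie in an interval of length $2-\eta^2/2$. Its midpoint has loss at most $1-1/(100k^2)\le\epsilon$. The exponent of the number of classes is at most $(2\ln9)/k\le88\sqrt{1-\epsilon}$.

**(ii)** For the upper bound, we may embed the sphere in a larger one and assume that $n$ is a power of $4$. Start with an interval, and alternately take the product of the current polytope with itself and the free sum with itself, as in [5]. Two steps multiply the dimension by $4$ and change the numbers of vertices and facets from $(p,q)$ to $(2p^2,4q^2)$. We obtain a centrally symmetric polytope $\Pi\subset\mathbb R^n$ with $e^{O(\sqrt n)}$ vertices and facets.

For a vertex $w$ and a facet $F$, let $S_{w,F}\subset S$ be the radial projection of
$$F\cap\big(\tfrac1nw+(1-\tfrac1n)\Pi\big).$$
These closed sets cover $S$, by Carathéodory's theorem within each facet. If $S_{w,F}$ meets $\pm S_{w',F'}$, then $w\in\pm F'$, which is possible for at most one sign. By compactness, assigning each series to one of these sets gives a loss below $1$ that is uniform over all collections.

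For the lower bound we use the topological Figiel–Lindenstrauss–Milman inequality. It was posed as a question in [7]; see [16, Section 12.4] for its attribution and a proof of the simplicial case. It states that a finite simplicial complex with a free simplicial involution, $p$ vertices and $q$ facets has a continuous equivariant map to a sphere of dimension $O(\ln p\,\ln q)$.

Let $K=K(T,\epsilon)$ with $\epsilon<1$. Extending an estimate from a sufficiently fine net gives a partition of $S$ into at most $K$ classes $P_k$ with loss below $1$. For some $\eta>0$, no class is then within distance $\eta$ of both $P_k$ and $-P_k$, for any $k$.

Take the signed classes $\pm P_k$ as formal vertices. For each of them, form the simplex of all signed classes at distance less than $\eta$ from it. The resulting complex has at most $2K$ vertices and at most $2K$ facets. No simplex contains an opposite pair, so changing signs is a free involution.

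The weights $\max(\eta-\operatorname{dist}(x,\pm P_k),0)$, normalized to sum to one, define a continuous equivariant map from $S$ to this complex. The Borsuk–Ulam theorem now gives $n-1=O(\ln^2(2K))$, so $K\ge e^{\Omega(\sqrt T)}$. ∎
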